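\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\hT}{\hat{\mathcal T}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Magnified Residual Correction Gives Global Input-to-State Stability of Learned KKL Observers Below a Sharp Bias Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}\pagestyle{empty}

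\begin{abstract}
Learned Kazantzis--Kravaris--Luenberger (KKL) observers are biased by the approximation errors of their networks. Berin-Costain, Liu, and Morris removed this bias by feeding back the learned residual. They proved input-to-state stability (ISS) in a tube, assuming that the corrected dynamics contract there. We give a correction that needs neither this assumption nor an exact inverse of the encoder. It magnifies the latent innovation before decoding and scales the result back, with periodic resets. For a $C^{1,1}$ system on a compact positively invariant set and a contracting $C^{1,1}$ target, we prove exponential ISS with no bias term, for every initial estimate and every bounded measurement noise. The networks need only Lipschitz-type bounds and the inequality $\beta+2\sqrt{\eps\Gamma}<1$. Here $\beta$ is the error reduction factor of the uncorrected observer over one reset period, $\eps$ bounds its bias near the invariant set, and $\Gamma$ bounds the curvature of the flow. The threshold is sharp in the worst case: beyond it there are systems for which no observer converges. For Lipschitz networks, the bias can be bounded by finitely many simulations or by the mean-square training loss. We also exhibit encoders with arbitrarily small residual for which residual feedback fails to converge while the new observer converges globally.
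\end{abstract}

\section{Introduction}\label{sec:intro}

A Kazantzis--Kravaris--Luenberger (KKL) observer passes the output of a nonlinear system through a stable filter. Under suitable observability conditions, the filter state approaches an injective function of the system state. This function, the encoder, solves a partial differential equation (PDE), and a left inverse of it, the decoder, gives the estimate \cite{kazantzis1998,andrieu2006,andrieu2014}.

In practice these maps are often replaced by neural networks \cite{ramos2020,niazi2025,galimberti2026}. The estimate then converges only to a neighborhood of the state, whose size depends on the approximation errors \cite{niazi2025,verifiable2026,recurrent2026}. Two earlier results restore exact convergence by adding the PDE residual to the filter. Andrieu and Praly \cite[Thm.~2.10]{andrieu2006} require the residual to have a small Lipschitz constant in the latent coordinates. Berin-Costain, Liu, and Morris \cite[Thm.~2]{source} use an exactly invertible encoder. They prove input-to-state stability (ISS) for initial errors in a tube and sufficiently small noise, assuming that the corrected vector field contracts in that tube. Both hypotheses constrain the \emph{derivative} of the residual, which a small residual does not control. In \cite{source} the hypothesis is checked by sampling, on tubes of radii $0.003$ and $0.015$, and the rates found are $0.173$ and $0.228$ for filters of rate $1.5$.

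In this paper, we obtain exact convergence from the \emph{size} of the approximation error. We multiply the latent innovation by a factor $k$, decode, and divide the resulting state correction by $k$. This divides the network error by $k$ and leaves the noise term unchanged. It also creates a linearization error proportional to $k$, but that error comes from the curvature of the model and involves no derivative of the encoder or decoder. One scalar state balances the two errors online. For a $C^{1,1}$ system and a contracting $C^{1,1}$ filter, our contributions are as follows:
\begin{enumerate}
\item We prove exponential ISS with no bias term and no restriction on the initial error or the noise amplitude (Theorem~\ref{thm:iss}). The networks must satisfy Lipschitz-type bounds and one scalar threshold on their bias. They need not be invertible or even continuous.
\item We show that the threshold cannot be relaxed, for any observer (Proposition~\ref{prop:sharp}).
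\item For sufficiently small bias, we recover the rate, overshoot, and noise bound of an exact KKL observer to any prescribed accuracy (Corollary~\ref{cor:ideal}).
\item We bound the bias by quantities available from training (Section~\ref{sec:training}), and show that no bound on the size of the residual suffices for the observer of \cite{source} (Section~\ref{sec:twist}).
\end{enumerate}
A tube version of the theorem also covers the smooth designs certified by \cite{source} (Remark~\ref{rem:source}). The cost of these gains is a hybrid observer with $n_x+2n_z+1$ states and a clock, in place of $n_z$ states, and bounds that hold on a neighborhood of the invariant set.

Several of our ingredients come from other areas. Obtaining an accurate answer from an inaccurate solver is the principle of iterative refinement and defect correction \cite{moler1967,stetter1978}, and rescaling a residual before passing it to a network is used in \cite{wang2024,chen2025}. Our scale update adapts the zooming-in and zooming-out strategy of quantized control \cite{brockett2000,liberzon2007}. The threshold has the form of a Newton--Kantorovich condition, and its extremal example is that of the Landau--Hadamard inequality. Among hybrid observers, \cite{astolfi2020} unites a global approximate observer with a given local one, and \cite{bernard2020} implements a given exact observer with finitely many approximate inversions. We assume no exact observer, local or global, and no separate observability condition.

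\section{Magnified residual-corrected observers}\label{sec:construction}

\subsection{System, latent dynamics, and residual}

We use the notation of \cite{source}. The system is
\begin{equation}
 \dot x=f(x),\qquad m=h(x)+v,\label{eq:system}
\end{equation}
with state in $\R^{n_x}$, measurement in $\R^{n_y}$, and measurable, essentially bounded noise $v$. Its trajectories lie in a compact positively invariant set $\X$. A learned KKL design consists of a target field $\varphi:\R^{n_z}\times\R^{n_y}\to\R^{n_z}$, an encoder $\hT:\R^{n_x}\to\R^{n_z}$, and a decoder $Q:\R^{n_z}\to\R^{n_x}$. Throughout, $f$, $h$, and $\varphi$ are $C^{1,1}$, meaning that their derivatives are locally Lipschitz.

The uncorrected observer is $\dot z=\varphi(z,m)$, $\hat x=Q(z)$. When $\hT$ is differentiable, its residual is
\begin{equation}
 r(x):=\frac{\partial\hT}{\partial x}(x)f(x)-\varphi(\hT(x),h(x)).\label{eq:residual}
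\end{equation}
The observer of \cite{source} uses an exact left inverse $Q_0$ of $\hT$ and runs
\begin{equation}
 \dot z=F(z,m):=\varphi(z,m)+r(Q_0(z)).\label{eq:source}
\end{equation}

We write $\abs\cdot$ for the Euclidean norm and $\norm e_P=(e^\top Pe)^{1/2}$ for the latent norm given by a fixed $P\succ0$. We fix $\rho>0$, a compact set $\K$ containing every point within distance $\rho$ of $\X$, and a period $\tau>0$. Solutions of $\dot x=f(x)$ starting in $\K$ are assumed to exist on $[0,\tau]$.

\subsection{Magnified KKL observer}

The observer has positive parameters $\delta,\lambda,L_Q,W,D$, which are specified in Theorem~\ref{thm:iss}. At time $t_j=j\tau$ it holds an estimate $\hat x_j$ and a \emph{scale} $\sigma_j\ge0$. Initially $\hat x_0\in\R^{n_x}$ is arbitrary and $\sigma_0=0$. On the window $[t_j,t_{j+1}]$ it integrates
\begin{equation}\label{eq:flow}
\begin{aligned}
 \dot z&=\varphi(z,m),& z(t_j)&=\hT(\hat x_j),\\
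 \dot\xi&=f(\xi),& \xi(t_j)&=\hat x_j,\\
 \dot\zeta&=\varphi(\zeta,h(\xi)),& \zeta(t_j)&=\hT(\hat x_j).
\end{aligned}
\end{equation}
The innovation size, the current scale, and the magnification are
\begin{equation}\label{eq:gain}
\begin{gathered}
 u=L_Q\norm{z-\zeta}_P/W,\\
 \sigma=\max\{\sigma_j,u\},\qquad k=\max\{1,\delta/\sigma\}.
\end{gathered}
\end{equation}
The estimate on $(t_j,t_{j+1}]$ is
\begin{equation}
 \hat x=\xi+\frac1k\Bigl[Q\bigl(\zeta+k(z-\zeta)\bigr)-\xi\Bigr],\label{eq:estimate}
\end{equation}
with $\hat x=\xi$ when $\sigma=0$. If $\hat x_j\notin\K$, then $\xi$ and $\zeta$ are not run in that window, and we set $u=0$ and $\hat x=Q(z)$. At the end of the window we put $\hat x_{j+1}=\hat x(t_{j+1})$, let $u_j$ be the final value of $u$, and update
\begin{equation}\label{eq:zoom}
 \sigma_{j+1}=\begin{cases}\lambda\sigma_j,&u_j\le\sigma_j,\\
 2\lambda D\,u_j,&u_j>\sigma_j.\end{cases}
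\end{equation}
The observer evaluates the encoder once per window and the decoder once per estimate. It uses no Jacobian and no bound on the noise.

To see the relation with \eqref{eq:source}, take $\varphi(z,m)=Az+Bm$ and a $C^1$ encoder. Then $\tilde z=\hT(\xi)+z-\zeta$ satisfies
\[
 \dot{\tilde z}=A\tilde z+Bm+r(\xi).
\]
Thus $z-\zeta$ is the deviation from $\hT(\xi)$ of a residual-corrected filter. Its residual is evaluated along the prediction $\xi$ in place of $Q_0(\tilde z)$, so it does not affect the contraction of the filter.

\begin{proposition}[Exact synchronization]\label{prop:sync}
For arbitrary maps $\hT$ and $Q$, if $\hat x_0=x(0)\in\X$ and $v\equiv0$, then $\hat x(t)=x(t)$ for all $t>0$.
\end{proposition}

\begin{proof}
If $\hat x_j=x(t_j)$ and $\sigma_j=0$, then $\xi=x$ and $\zeta=z$ on the window. Hence $\sigma=0$, $\hat x=x$, and $\sigma_{j+1}=0$.
\end{proof}

\section{Global ISS analysis}\label{sec:theory}

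\subsection{Notation and standing assumptions}

For $p\in\K$, $p'\in\R^{n_x}$, and $s\in[0,\tau]$, let $X_s(p)$ and $Z_s(p',p)$ be the solution at time $s$ of
\[
 \dot X=f(X),\quad \dot Z=\varphi(Z,h(X)),\quad (X,Z)(0)=(p,\hT(p')).
\]
Thus $Z_s(p',p)$ is the noise-free filter state when the true initial state is $p$ and the initial guess is $p'$. Given $L_Q>0$, let $\Lambda\ge0$ satisfy
\begin{equation}
 L_Q\norm{Z_s(p',p)-Z_s(p',p')}_P\le\Lambda\abs{p-p'}\label{eq:Lambda}
\end{equation}
for $p,p'\in\K$ and $s\in[0,\tau]$. Let $M_X$ and $M_Z$ be Lipschitz constants of the Jacobians of $p\mapsto X_s(p)$ and $p\mapsto Z_s(p',p)$ along segments in $\K$, in the induced norms and uniformly in $p'\in\K$ and $s\in[0,\tau]$. A \emph{curvature bound} is any $\Gamma>0$ with
\begin{equation}
 2\Gamma\ge M_X+L_QM_Z.\label{eq:Gamma}
\end{equation}
Under conditions 1) and 3) below, the filters have no finite escape time and $\hT$ is bounded on $\K$. These constants are then finite, because a $C^{1,1}$ field has a $C^{1,1}$ flow. They can be chosen from $f,h,\varphi,P,\K,\tau,L_Q$ and a bound for $\hT$ on $\K$. For a linear target the last bound is not needed. Finally, $\norm v_{\infty,[0,t]}$ is the essential supremum of $\abs v$ on $[0,t]$.

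\subsection{The ISS theorem}

\begin{theorem}[Global ISS of the magnified observer]\label{thm:iss}
Let $\alpha,L_T,L_Q>0$ and $\eps_T,\eps_Q\ge0$, and let $\Delta:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Delta(0)=0$. Assume the following.
\begin{enumerate}
\item\textbf{(Target contraction)} For all $(z,m)$, the matrix $A=\frac{\partial\varphi}{\partial z}(z,m)$ satisfies $A^\top P+PA\preceq-2\alpha P$.
\item\textbf{(Noise forcing bound)} For all $z,m,w$,
\[
 \norm{\varphi(z,m+w)-\varphi(z,m)}_P\le\Delta(\abs w).
\]
\item\textbf{(Encoder sensitivity)} For $p\in\K$ and $p'\in\R^{n_x}$,
\[
 \norm{\hT(p')-\hT(p)}_P\le L_T\abs{p'-p}+\eps_T.
\]
\item\textbf{(Approximate reconstruction)} For $p\in\K$, $s\in[0,\tau]$, and all $z$,
\[
 \abs{Q(z)-X_s(p)}\le L_Q\norm{z-Z_s(p,p)}_P+\eps_Q.
\]
\end{enumerate}
Let $\eps>0$ be an upper bound for the bias $\eps_Q+L_Q\eps_T$, and let $\Gamma\ge4\eps/\rho^2$ be a curvature bound. Put
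\[
 \kappa=L_QL_T,\quad \beta_s=\kappa e^{-\alpha s},\quad\beta=\beta_\tau,\quad\theta=2\sqrt{\eps\Gamma},
\]
and assume the threshold condition
\begin{equation}
 q:=\beta+2\sqrt{\eps\Gamma}<1.\label{eq:threshold}
\end{equation}
Choose any $\lambda\in(q,1)$, put $g=\lambda-q$, and run \eqref{eq:flow}--\eqref{eq:zoom} with
\[
 \delta=\sqrt{\eps/\Gamma},\qquad W=\Lambda+1,\qquad D=(2W+1)/g.
\]
Then, for every trajectory in $\X$, every $\hat x_0\in\R^{n_x}$, every essentially bounded $v$, and every $t=t_j+s$ with $s\in(0,\tau]$,
\begin{multline}
 \abs{\hat x(t)-x(t)}\le\bigl(\beta_s\beta^j+\mu\lambda^j\bigr)\abs{\hat x_0-x(0)}\\
 +\Bigl(1+\beta_s\frac{1-\beta^j}{1-\beta}+\frac\mu g\Bigr)
 \frac{L_Q}{\alpha}\Delta\bigl(\norm v_{\infty,[0,t]}\bigr),\label{eq:iss}
\end{multline}
where, with $D_1=2D(2D+1)$,
\begin{equation}\label{eq:mu}
\begin{gathered}
 \mu=(1+\kappa/g)D_1\mu_0,\\
 \mu_0=\min_{1\le b\le\rho/\delta}\bigl\{b\theta+(2W+1)/b\bigr\}.
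\end{gathered}
\end{equation}
In particular, if $v\equiv0$, the error tends to zero exponentially from every initial estimate.
\end{theorem}

\begin{proof}
The choice of $\delta$ gives
\begin{equation}
 \eps/\delta=\Gamma\delta=\theta/2,\qquad 2\delta\le\rho.\label{eq:balance}
\end{equation}
Fix the time $t$ in \eqref{eq:iss} and put $N=L_Q\Delta(\norm v_{\infty,[0,t]})/\alpha$. Steps 1--3 concern a single window $i$ and any time $t_i+s\le t$ in it. There we write $a=\abs{\hat x_i-x(t_i)}$ for the initial error and $E=\abs{\hat x-x}$ for the current error.

\emph{Step 1 (virtual trajectories).}
Suppose $\dot y=\varphi(y,\tilde m)+d$ and $\dot y'=\varphi(y',\tilde m)$, and let $e=y-y'$. Integrating condition 1) along the segment from $y'$ to $y$ gives $\frac{d}{ds}\norm e_P^2\le-2\alpha\norm e_P^2+2\norm e_P\norm d_P$. Hence
\begin{equation}
 \norm{e(s)}_P\le e^{-\alpha s}\norm{e(0)}_P+\int_0^se^{-\alpha(s-s')}\norm{d(s')}_P\,ds'.\label{eq:contraction}
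\end{equation}
For $c\in\R$ let $p_c=\hat x_i+c\,(x(t_i)-\hat x_i)$. When $p_c\in\K$, define
\[
 x_c=X_s(p_c),\qquad z_c=Z_s(\hat x_i,p_c).
\]
These are the states that would occur without noise if the initial error were multiplied by $c$. The true state is $x_1$, and \eqref{eq:contraction} with condition 2) gives
\begin{equation}
 L_Q\norm{z-z_1}_P\le N.\label{eq:noise}
\end{equation}
By \eqref{eq:contraction} and condition 3), $\norm{z_c-Z_s(p_c,p_c)}_P\le e^{-\alpha s}L_T\abs ca+\eps_T$. Condition 4) then yields, for every $y\in\R^{n_z}$,
\begin{equation}
 \abs{Q(y)-x_c}\le L_Q\norm{y-z_c}_P+\beta_s\abs ca+\eps.\label{eq:decode}
\end{equation}

We shall prove the three estimates
\begin{align}
 u&\le\max\{a,N\},\label{eq:A}\\
 E&\le\beta_sa+N+b\theta\max\{a,\sigma\}\quad\text{if }a\le b\sigma,\label{eq:B}\\
 E&\le(\beta_s+\theta)a+N+(2W+1)\sigma,\label{eq:C}
\end{align}
where $b\in[1,\rho/\delta]$ is arbitrary. If $\hat x_i\notin\K$, then $u=0$ and $a>\rho$, so $\eps\le\theta a$. In that case \eqref{eq:noise} and \eqref{eq:decode} with $c=1$ give $E\le(\beta_s+\theta)a+N$, and all three estimates hold.

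Until the end of Step 3 we therefore assume $\hat x_i\in\K$, so that $x_0=\xi$ and $z_0=\zeta$. By \eqref{eq:Lambda} and \eqref{eq:noise}, $Wu\le\Lambda a+N$, which proves \eqref{eq:A}.

We also need an extrapolation bound. If $c\notin(0,1)$ and the convex hull of $p_0,p_1,p_c$ lies in $\K$, then
\begin{multline}
 \abs{x_c-x_0-c(x_1-x_0)}\\
 +L_Q\norm{z_c-z_0-c(z_1-z_0)}_P\le\Gamma c(c-1)a^2.\label{eq:extrapolate}
\end{multline}
Indeed, let $G$ be a curve whose derivative is $M$-Lipschitz. For $c\ge1$,
\[
 G(c)-G(0)-c[G(1)-G(0)]=c\!\int_0^1\![G'(c\nu)-G'(\nu)]\,d\nu
\]
has norm at most $Mc(c-1)/2$. Apply this to $x_c$ with $M=M_Xa^2$ and to $z_c$ with $M=M_Za^2$. The case $c\le0$ follows by replacing $G(c)$ with $G(1-c)$. For $c\in\{0,1\}$, \eqref{eq:extrapolate} is trivial and needs no condition on the convex hull.

\emph{Step 2 (the error when the scale is large enough).}
Let $a\le b\sigma$. If $\sigma=0$, then $a=0$ and $\hat x=\xi=x_1$. Otherwise, either $k=1$ or $ka=\delta a/\sigma\le\rho$. In the second case the segment $[p_0,p_k]$ contains $p_1\in\X$ and has length at most $\rho$, so it lies in $\K$. In both cases \eqref{eq:decode} and \eqref{eq:extrapolate} apply with $c=k$. For $y=z_0+k(z-z_0)$ we have
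\begin{align*}
 k(\hat x-x_1)&=[Q(y)-x_k]+[x_k-x_0-k(x_1-x_0)],\\
 y-z_k&=k(z-z_1)-[z_k-z_0-k(z_1-z_0)].
\end{align*}
Using \eqref{eq:noise} and dividing by $k$, we obtain
\[
 E\le\beta_sa+N+\eps/k+\Gamma(k-1)a^2.
\]
Since $k-1\le\delta/\sigma\le k$, \eqref{eq:balance} bounds the last two terms by $\theta\sigma/2$ and $b\theta a/2$. This proves \eqref{eq:B}.

\emph{Step 3 (the error for an arbitrary scale).}
We first show that the innovation controls the prediction error:
\begin{equation}
 \abs{x_1-x_0}\le L_Q\norm{z_1-z_0}_P+(\beta_s+\theta)a.\label{eq:detect}
\end{equation}
This is clear if $a=0$. If $a\ge\delta$, take $c=1$. If $0<a<\delta$, take $c=\frac12+\delta/a$; the segment $[p_{1-c},p_c]$ is then within distance $ca\le3\delta/2\le\rho$ of $p_1$ and lies in $\K$. Apply \eqref{eq:decode} with $y=z_0$ at the parameters $c$ and $1-c$, and add:
\begin{multline*}
 \abs{x_c-x_{1-c}}\le L_Q\norm{z_c-z_0}_P+L_Q\norm{z_{1-c}-z_0}_P\\
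 +(2c-1)\beta_sa+2\eps.
\end{multline*}
Now use \eqref{eq:extrapolate} at both parameters and divide by $2c-1$:
\[
 \abs{x_1-x_0}\le L_Q\norm{z_1-z_0}_P+\beta_sa+\frac{2\eps+2\Gamma c(c-1)a^2}{2c-1}.
\]
For $a\ge\delta$ the fraction is $2\eps=\theta\delta\le\theta a$. For $a<\delta$ we have $c(c-1)a^2\le\delta^2$, so it is at most $(\eps/\delta+\Gamma\delta)a=\theta a$. This proves \eqref{eq:detect}.

Next, \eqref{eq:decode} with $c=0$ gives
\[
 \abs{\hat x-x_0}\le Wu+\eps/k\le(W+1)\sigma
\]
when $\sigma>0$, and $\hat x=x_0$ when $\sigma=0$. Also $L_Q\norm{z_1-z_0}_P\le W\sigma+N$. Together with \eqref{eq:detect}, these bounds prove \eqref{eq:C}.

\emph{Step 4 (the scale follows the error).}
Let $a_i=\abs{\hat x_i-x(t_i)}$ and $H_i=\lambda^ia_0+N/g$. Then
\[
 H_{i+1}\ge\lambda H_i,\qquad H_{i+1}\ge qH_i+N,\qquad N\le gH_i.
\]
We claim that, for $0\le i\le j$,
\begin{gather}
 a_i\le D\sigma_i+H_i,\label{eq:I}\\
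 a_i\le\sigma_i\quad\text{or}\quad\sigma_i\le2H_i,\label{eq:II}\\
 \sigma_i\le D_1H_i.\label{eq:III}
\end{gather}
All three hold for $i=0$ because $\sigma_0=0$. Assume them for some $i<j$, and put $\bar\sigma=\max\{\sigma_i,u_i\}$. By \eqref{eq:C} at $s=\tau$, \eqref{eq:I}, and $2W+1=gD$,
\begin{equation}
 a_{i+1}\le q(D\sigma_i+H_i)+N+gD\bar\sigma\le\lambda D\bar\sigma+H_{i+1}.\label{eq:next}
\end{equation}
If $\sigma_i>2H_i$, then $a_i\le\sigma_i$ by \eqref{eq:II}, and $N\le g\sigma_i$. Hence \eqref{eq:A}, and then \eqref{eq:B} with $b=1$, give
\begin{equation}
 \sigma_i>2H_i\ \Longrightarrow\ u_i\le\sigma_i\ \text{ and }\ a_{i+1}\le\lambda\sigma_i.\label{eq:captured}
\end{equation}

Suppose $u_i\le\sigma_i$, so that $\sigma_{i+1}=\lambda\sigma_i=\lambda\bar\sigma$. Then \eqref{eq:next} is \eqref{eq:I} at $i+1$, and \eqref{eq:III} is inherited from $i$. If $\sigma_i\le2H_i$, this inequality is inherited too. Otherwise \eqref{eq:captured} gives $a_{i+1}\le\sigma_{i+1}$. So \eqref{eq:II} holds at $i+1$.

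Suppose instead $u_i>\sigma_i$, so that $\sigma_{i+1}=2\lambda D\bar\sigma$. Then \eqref{eq:next} reads $a_{i+1}\le\sigma_{i+1}/2+H_{i+1}$. Since $D\ge1$, this implies \eqref{eq:I} and \eqref{eq:II} at $i+1$. By \eqref{eq:captured} we must have $\sigma_i\le2H_i$, so \eqref{eq:I} and \eqref{eq:A} give $u_i\le(2D+1)H_i$. Therefore $\sigma_{i+1}\le\lambda D_1H_i\le D_1H_{i+1}$. This completes the induction.

\emph{Step 5 (the state estimate).}
By \eqref{eq:I}--\eqref{eq:III} and \eqref{eq:A},
\begin{equation}
 \max\{a_i,\sigma,N\}\le D_1H_i\label{eq:all}
\end{equation}
throughout window $i$. Let $b$ attain the minimum in \eqref{eq:mu}. Using \eqref{eq:B} when $a_i\le b\sigma$ and \eqref{eq:C} otherwise, we get
\begin{equation}
 E\le\beta_sa_i+N+\mu_0D_1H_i.\label{eq:window}
\end{equation}
Taking $s=\tau$ and using $\beta+g\le\lambda$, induction on $i$ gives
\[
 a_j\le\beta^ja_0+\frac{1-\beta^j}{1-\beta}N+\frac{\mu_0D_1}{g}H_j.
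\]
Substituting this into \eqref{eq:window} with $i=j$, and using $\beta_s\le\kappa$, proves \eqref{eq:iss}.
\end{proof}

\subsection{Recovering the bound of an exact observer}

An exact KKL pair with constants $L_T,L_Q$, started at $z(0)=\T(\hat x_0)$, has the error bound $\kappa e^{-\alpha t}\abs{\hat x_0-x(0)}+L_Q\Delta(\norm v_{\infty,[0,t]})/\alpha$. The bound \eqref{eq:iss} is weaker just after a reset, when the filter has little memory. Two staggered copies of the observer avoid this loss.

\begin{corollary}[Nearly ideal rate and gain]\label{cor:ideal}
Fix $\alpha,L_T,L_Q,\rho$, a rate $\alpha'\in(0,\alpha)$, and $\eta\in(0,1]$. Choose $\tau$ with
\[
 \kappa e^{-\alpha\tau/2}<\min\{e^{-\alpha'\tau/2},\eta/8\},
\]
and let $\Lambda,\Gamma$ satisfy \eqref{eq:Lambda}--\eqref{eq:Gamma}. There is $\eps_*>0$, depending only on these numbers, with the following property. If conditions 1)--4) hold with $\eps_Q+L_Q\eps_T\le\eps_*$, then two copies of the observer give, for all $t>0$,
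\begin{multline*}
 \abs{\hat x(t)-x(t)}\le(1+\eta)\,\kappa e^{-\alpha't}\abs{\hat x_0-x(0)}\\
 +(1+\eta)\frac{L_Q}{\alpha}\Delta\bigl(\norm v_{\infty,[0,t]}\bigr).
\end{multline*}
\end{corollary}

\begin{proof}
Take $\lambda=e^{-\alpha'\tau}$. Then $\beta<\lambda$ and $\omega:=\beta_{\tau/2}/(1-\beta)\le\eta/7$. As $\eps\to0$, the hypotheses on $\eps$ in Theorem~\ref{thm:iss} are met and $g\to\lambda-\beta>0$. The choice $b=\theta^{-1/2}$ becomes admissible in \eqref{eq:mu}, because $b\delta=\sqrt\theta/(2\Gamma)$. Thus $\mu=O(\eps^{1/4})$.

Start the second copy at time $\tau/2$, with zero scale, from the estimate of the first. By \eqref{eq:iss}, its initial error is at most $e^{-\alpha'\tau/2}a_0+2N$ for small $\eps$. Report the first copy on $(0,\tau]$, and afterwards the copy that is in the second half of its window. Apply \eqref{eq:iss} to the reported copy, noting that $\beta_s\beta^j\le\kappa e^{-\alpha'(j\tau+s)}$ and that $\beta_s/(1-\beta)\le\omega$ for $s>\tau/2$. The error is then at most
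\[
 (\kappa+\mu/\lambda)e^{-\alpha't}a_0+(1+3\omega+2\mu+\mu/g)N.
\]
Take $\eps=\eps_*$ so small that $\mu/\lambda\le\eta\kappa$ and $2\mu+\mu/g\le\eta/2$.
\end{proof}

\subsection{Conditions on a tube}

\begin{proposition}[Tube version]\label{prop:tube}
In Theorem~\ref{thm:iss}, require conditions 1), 2), and 4) only for $\norm{z-Z_s(p,p)}_P\le R$ and $m=h(X_s(p))$, where $p\in\K$, $s\in[0,\tau]$, and $Z_s(p,p)$ is assumed to exist. Require condition 3) and the bounds defining $\Lambda$ and $\Gamma$ only for $\abs{p-p'}\le\rho$. If $(\kappa+2W)\rho<L_QR$, then \eqref{eq:iss} holds whenever
\[
 \abs{\hat x_0-x(0)}+\frac{L_Q}{\alpha g}\Delta\bigl(\norm v_{\infty,[0,t]}\bigr)\le\frac{\rho}{D_1}.
\]
\end{proposition}

\begin{proof}
We check, along with the induction in Step 4, that the proof uses only points of the tube. Since $D_1H_i\le\rho$, \eqref{eq:I}--\eqref{eq:III} give $\max\{a_i,\sigma_i,N\}\le\rho$. Hence $\hat x_i\in\K$, and every parameter $c$ used in window $i$ satisfies $\abs ca_i\le\rho$. Up to a first exit from the tube, \eqref{eq:contraction} gives
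\[
 L_Q\norm{z_c-Z_s(p_c,p_c)}_P\le\kappa\rho+\eps,\qquad L_Q\norm{z-z_1}_P\le\rho.
\]
Since $\eps\le\rho$ and $W\ge1$, no exit occurs. Then \eqref{eq:A} gives $\sigma\le\rho$. The points $y$ used in \eqref{eq:decode} therefore satisfy $L_Q\norm{y-z_0}_P\le W\max\{\sigma,\delta\}\le W\rho$, while $L_Q\norm{z_0-z_c}_P\le\Lambda\rho$. Thus $L_Q\norm{y-Z_s(p_c,p_c)}_P\le(\kappa+2W)\rho<L_QR$.
\end{proof}

\begin{remark}[Designs certified by contraction of $F$]\label{rem:source}
Consider a design with the architecture of \cite[Sec.~IV]{source}, smooth $f$, $h$, and activations, and satisfying \cite[Thm.~2]{source} on a tube of radius $2R$. Take $F$ in \eqref{eq:source} as the target. Then $Z_s(p,p)=\hT(X_s(p))$, and the forcing bound is global by \cite[Rems.~3 and 6]{source}. Let $L_T$ be a Lipschitz constant of $\hT$ near $\X$, choose $\tau$ with $\beta<1$, and let $\K$ be the closed $\rho$-neighborhood of $\X$. As $\rho\to0$, $W$ stays bounded and $X_s(p)$ approaches $\X$ uniformly. So for small $\rho$ the hypotheses of Proposition~\ref{prop:tube} hold with $\eps_T=\eps_Q=0$ and any small $\eps>0$. Every such design is thus covered, although the region we certify for it may be smaller than that of \cite{source}.
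\end{remark}

\section{Neural realization and training}\label{sec:training}

Conditions 1) and 2) hold for every linear target with $A$ Hurwitz, with a suitable $P$. They also hold for every value of the weights of the nonlinear target in \cite[Prop.~5 and Rem.~6]{source}. We assume them here and derive conditions 3) and 4) from training errors. Let $\D=\{X_s(p):p\in\K,\ s\in[0,\tau]\}$.

\subsection{Uniform residual bounds}

\begin{proposition}[Bias from the residual]\label{prop:residual}
Let $\hT$ be $C^1$ near $\D$. Suppose that, for $x\in\D$ and all $z$,
\[
 \norm{r(x)}_P\le\bar r,\qquad\abs{Q(z)-x}\le L_Q\norm{z-\hT(x)}_P+\bar e.
\]
Then condition 4) holds with $\eps_Q=\bar e+L_Q\bar r/\alpha$.
\end{proposition}

\begin{proof}
The curve $\hT(X_s(p))$ solves the filter equation with the additive term $r(X_s(p))$. By \eqref{eq:contraction},
\begin{multline}
 \norm{\hT(X_s(p))-Z_s(p,p)}_P\\
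 \le\int_0^se^{-\alpha(s-s')}\norm{r(X_{s'}(p))}_P\,ds'.\label{eq:filtered}
\end{multline}
The right side is at most $\bar r/\alpha$, and the triangle inequality finishes the proof.
\end{proof}

For a Lipschitz decoder, $\bar r$, $L_Q$, and $\bar e$ are the three kinds of quantity bounded by network verification in \cite{verifiable2026}, where they give a nonzero ultimate error. Here they give exact convergence as soon as \eqref{eq:threshold} holds.

In the architecture of \cite{source} we can take $\bar e=0$. To obtain global bounds, clip the input of $\hT$ and the output of $Q$ to a box with $\D$ in its interior. The encoder becomes globally Lipschitz. The decoder becomes bounded and stays locally Lipschitz and exact on $\hT(\D)$, so a finite $L_Q$ exists. Conditions 1)--4) then hold for every value of the weights, and only \eqref{eq:threshold} remains to be checked.

\subsection{Finite samples and the mean-square loss}

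\begin{proposition}[Lipschitz networks]\label{prop:loss}
Let $\hT$ and $Q$ be globally Lipschitz with constants $L_T$ and $L_Q$. Let $L_X$ be a common Lipschitz constant of the maps $X_s$ on $\K$, and put $L=\kappa+\Lambda+L_X$. Conditions 3) and 4) hold with $\eps_T=0$ and
\[
 \eps_Q=\max_{s,p}B_s(p),\qquad B_s(p):=\abs{Q(Z_s(p,p))-X_s(p)}.
\]
Moreover:
\begin{enumerate}
\item If every point of $\K$ is within distance $\eta$ of a finite set $S\subset\K$, then $\eps_Q\le\max_{s,\,p\in S}B_s(p)+L\eta$.
\item Let $\K$ be convex with diameter $d$, and let $\hT$ be $C^1$ near $\D$. Put $J=\max_{s,p}1/\det\frac{\partial X_s}{\partial p}(p)$ and
\[
 \ell=\sqrt{\tfrac{J}{\operatorname{vol}\K}}
 \Bigl(\norm{Q\circ\hT-\mathrm{id}}_{L^2(\D)}+\tfrac{L_Q}{\alpha}\norm r_{L^2(\D)}\Bigr),
\]
with $r$ measured in the $P$-norm. Then
\[
 \eps_Q\le\max\Bigl\{2\ell,\ (2\ell)^{\frac2{n_x+2}}(2Ld)^{\frac{n_x}{n_x+2}}\Bigr\}.
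\]
\end{enumerate}
\end{proposition}

\begin{proof}
Conditions 3) and 4) are immediate. Passing from $Z_s(p,p)$ to $Z_s(p',p')$ through $Z_s(p',p)$, and using \eqref{eq:contraction} and \eqref{eq:Lambda}, shows that $B_s$ is $L$-Lipschitz on $\K$. This proves part 1).

By \eqref{eq:filtered}, Minkowski's inequality, and the changes of variables $x=X_{s'}(p)$, the root mean square of $B_s$ over $\K$ is at most $\ell$. Let $B_s(p_*)=\eps_Q$. Shrink $\K$ toward $p_*$ by the factor $\gamma=\min\{1,\eps_Q/(2Ld)\}$. The resulting subset has relative volume $\gamma^{n_x}$, and $B_s\ge\eps_Q/2$ on it. Hence $\ell^2\ge\gamma^{n_x}\eps_Q^2/4$, which gives part 2).
\end{proof}

Consequently, fix a linear target, a convex $\K$, bounds $L_T,L_Q$, and a period with $\beta<1$. There is then a positive level of the mean-square loss on $\D$ below which \emph{every} pair of $C^1$ networks with these Lipschitz bounds gives an exact, globally ISS observer.

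\subsection{Uniform approximation}

When an exact Lipschitz pair exists, the networks themselves need no regularity. Sufficient observability conditions for such pairs are given in \cite{andrieu2014,recurrent2026}.

\begin{proposition}[Arbitrary approximants]\label{prop:uniform}
Let $\T$ and $Q_*$ be globally Lipschitz with constants $L_T$ and $L_Q$. Suppose that $Q_*\circ\T=\mathrm{id}$ on $\D$, and that $\T(X_s(p))$ solves $\dot z=\varphi(z,h(X_s(p)))$ for $p\in\K$. Let $\Pi$ and $\Pi'$ be the nearest-point projections, in $\abs\cdot$ and $\norm\cdot_P$, onto compact convex sets containing $\K$ and $\T(\D)$. Let $\tilde\T$ and $\tilde Q$ be any maps within $\eta$ of $\T$ and $Q_*$ on these sets. Then $\hT=\tilde\T\circ\Pi$ and $Q=\tilde Q\circ\Pi'$ satisfy conditions 3) and 4) with bias $(1+3L_Q)\eta$.
\end{proposition}

\begin{proof}
Both projections are nonexpansive. This gives condition 3) with $\eps_T=2\eta$, and $\abs{Q(z)-x}\le L_Q\norm{z-\T(x)}_P+\eta$ for $x\in\D$. By \eqref{eq:contraction}, $\norm{Z_s(p,p)-\T(X_s(p))}_P\le\eta$. Condition 4) follows with $\eps_Q=(1+L_Q)\eta$.
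\end{proof}

If $\beta<1$, sufficiently fine quantized networks or finite lookup tables therefore also give exact convergence.

\section{Examples}\label{sec:examples}

Both examples are solved in closed form. They use $f=0$, $\varphi(z,m)=-z+m$, and $P=I$, so that $\alpha=1$, $\Delta(s)=s$, and
\begin{equation}
 X_s(p)=p,\qquad Z_s(p',p)=e^{-s}\hT(p')+(1-e^{-s})h(p).\label{eq:explicit}
\end{equation}

\subsection{A small residual that destabilizes residual feedback}\label{sec:twist}

Identify $\R^2$ with $\mathbb C$, let $\X$ be the closed unit disk, and let $h(x)=x$. Fix $\eta\in(0,1/20]$. Choose a smooth $\vartheta:[0,\infty)\to[0,\pi]$ that equals $\pi$ near $0$, vanishes on $[\eta,\infty)$, has $\vartheta'<0$ wherever $0<\vartheta<\pi$, and satisfies $s\abs{\vartheta'(s)}\le\eta$. A slowly decreasing function of $\log s$ will do. Define
\[
 \hT(x)=e^{i\vartheta(\abs x)}x,\qquad Q(z)=e^{-i\vartheta(\abs z)}z.
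\]
These are mutually inverse diffeomorphisms. Their Jacobians differ from rotations by at most $\eta$, so both are $(1+\eta)$-Lipschitz. The residual $r(x)=\hT(x)-x$ satisfies $\abs r\le2\eta$.

Any exact left inverse of $\hT$ on $\X$ agrees with $Q$ on the unit disk, where \eqref{eq:source} becomes $\dot z=m-Q(z)$. For $x=0$ and $v\equiv0$,
\[
 \tfrac{d}{dt}\abs z=-\abs z\cos\vartheta(\abs z).
\]
Let $s_*>0$ be the unique solution of $\vartheta(s_*)=\pi/2$. Whenever $0<\abs{z(0)}\le1$, the error $\abs{\hat x-x}=\abs z$ tends to $s_*$. So the observer of \cite{source} fails to converge, even locally, although the residual is arbitrarily small and the Lipschitz constants are arbitrarily close to one. The condition of \cite[Thm.~2.10]{andrieu2006} fails too: it requires $r\circ Q$ to have Lipschitz constant below one, whereas $r(Q(z))=2z$ near the origin.

Theorem~\ref{thm:iss} applies to the same maps. Let $\K$ be the disk of radius $2$ and $\rho=\tau=1$. Proposition~\ref{prop:residual} allows $\eps=2\eta(1+\eta)$. By \eqref{eq:explicit}, $M_X=M_Z=0$, so we may take $\Gamma=4\eps$. Then
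\[
 q=(1+\eta)^2e^{-1}+8\eta(1+\eta)<0.83,
\]
and the magnified observer is globally exponentially ISS.

\subsection{Sharpness of the threshold}

\begin{proposition}[The threshold cannot be relaxed]\label{prop:sharp}
Let $\beta\in(0,1)$ and $\eps,\Gamma>0$ satisfy $\beta+2\sqrt{\eps\Gamma}\ge1$. There are a scalar system and a KKL design that satisfy all hypotheses of Theorem~\ref{thm:iss} except \eqref{eq:threshold}, with these constants and $\Delta(s)=s$, and for which the following holds.
\begin{enumerate}
\item If the inequality is strict, no estimate computed from $\hat x_0$ and $m$ converges to every trajectory in $\X$ when $v\equiv0$.
\item If equality holds, there is no such estimate with $\limsup_{t\to\infty}\abs{\hat x-x}\le\gamma\norm v_\infty$ for a finite $\gamma$, all trajectories in $\X$, and all $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\delta=\sqrt{\eps/\Gamma}$, $\theta=2\Gamma\delta$, and $M=\Gamma/(1-\beta)$. Let $\psi$ be the odd $4\delta$-periodic function with $\psi(x)=Mx(2\delta-x)$ on $[0,2\delta]$. It is $C^1$, its derivative is $2M$-Lipschitz, and $\abs\psi\le M\delta^2=\eps/(1-\beta)$. Take
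\[
 h(x)=x-\psi(x),\qquad\hT=Q=\mathrm{id},\qquad\tau=\log(1/\beta),
\]
with $\X=[-2\delta,2\delta]$, $\rho=2\delta$, and $\K=[-4\delta,4\delta]$. By \eqref{eq:explicit}, $\abs{Z_s(p,p)-p}\le\eps$. Thus conditions 1)--4) hold with $L_T=L_Q=1$, $\eps_T=0$, and $\eps_Q=\eps$. Moreover $M_X=0$, $M_Z=2M(1-\beta)=2\Gamma$, and $\Gamma=4\eps/\rho^2$. On $[0,2\delta]$,
\[
 h(x)=\frac{x\,(\Gamma x+1-\beta-\theta)}{1-\beta}.
\]
If $\beta+\theta>1$, then $h$ vanishes at $0$ and at $(\beta+\theta-1)/\Gamma\in(0,2\delta)$. These two equilibria give the same measurement, which proves part 1).

If $\beta+\theta=1$, then $h(x)=Mx^2$ on $[0,2\delta]$. The state $x>0$ with noise $v=-Mx^2$ gives $m\equiv0$, as does the state $0$ without noise. The asserted bound would force $\hat x\to0$ for this measurement, and hence $x\le\gamma Mx^2$. This is false for small $x>0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

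We have shown that, for a $C^{1,1}$ system and a contracting $C^{1,1}$ target, a learned KKL observer with Lipschitz-type bounds can be made exact and globally ISS once its bias is below an explicit threshold. The correction magnifies the innovation before decoding, and needs neither an exact inverse nor a bound on the derivative of the residual. No weaker condition on $\beta$, $\eps$, and $\Gamma$ suffices for any observer.

The sharpness is a worst-case statement, and the threshold may be conservative for a particular system. The curvature bound can grow exponentially with $\tau$, and the constant $\mu$ is large near the threshold. We have not run numerical experiments, and we do not claim that existing trained networks satisfy \eqref{eq:threshold}. Evaluating the threshold on such networks, and finding a version of the observer without resets, are left for future work.

{\footnotesize
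\begin{thebibliography}{99}
\bibitem{source} H.~Berin-Costain, J.~Liu, and K.~Morris, ``Residual-corrected physics-informed neural network KKL observers with input-to-state stability guarantees,'' arXiv:2611.13411, 2026.
\bibitem{kazantzis1998} N.~Kazantzis and C.~Kravaris, ``Nonlinear observer design using Lyapunov's auxiliary theorem,'' \emph{Syst. Control Lett.}, vol.~34, pp.~241--247, 1998.
\bibitem{andrieu2006} V.~Andrieu and L.~Praly, ``On the existence of a Kazantzis--Kravaris/Luenberger observer,'' \emph{SIAM J. Control Optim.}, vol.~45, no.~2, pp.~432--456, 2006. Theorem numbers refer to arXiv:0903.0297.
\bibitem{andrieu2014} V.~Andrieu, ``Convergence speed of nonlinear Luenberger observers,'' \emph{SIAM J. Control Optim.}, vol.~52, no.~5, pp.~2831--2856, 2014.
\bibitem{ramos2020} L.~da C.~Ramos, F.~Di Meglio, V.~Morgenthaler, L.~F.~F. da Silva, and P.~Bernard, ``Numerical design of Luenberger observers for nonlinear systems,'' in \emph{Proc. IEEE CDC}, 2020, pp.~5435--5442.
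\bibitem{niazi2025} M.~U.~B. Niazi, J.~Cao, M.~Barreau, and K.~H. Johansson, ``KKL observer synthesis for nonlinear systems via physics-informed learning,'' arXiv:2501.11655, 2025.
\bibitem{galimberti2026} C.~L. Galimberti, J.~Peralez, D.~Astolfi, V.~Andrieu, and M.~Nadri, ``Learning a contracting KKL-observer with local optimal guarantees,'' arXiv:2605.13453, 2026.
\bibitem{verifiable2026} H.~Berin-Costain, H.~Wang, K.~Morris, and J.~Liu, ``Verifiable error bounds for physics-informed neural KKL observers,'' arXiv:2603.20434, 2026.
\bibitem{recurrent2026} V.~Andrieu, P.~Bernard, L.~Brivadis, L.~Praly, and C.~Wolf, ``Provable state estimation with recurrent models,'' arXiv:2611.09217, 2026.
\bibitem{moler1967} C.~B. Moler, ``Iterative refinement in floating point,'' \emph{J. ACM}, vol.~14, no.~2, pp.~316--321, 1967.
\bibitem{stetter1978} H.~J. Stetter, ``The defect correction principle and discretization methods,'' \emph{Numer. Math.}, vol.~29, pp.~425--443, 1978.
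\bibitem{wang2024} Y.~Wang and C.-Y. Lai, ``Multi-stage neural networks: Function approximator of machine precision,'' \emph{J. Comput. Phys.}, vol.~504, 2024.
\bibitem{chen2025} J.~Chen, ``Graph neural preconditioners for iterative solutions of sparse linear systems,'' in \emph{Proc. ICLR}, 2025.
\bibitem{brockett2000} R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~7, pp.~1279--1289, 2000.
\bibitem{liberzon2007} D.~Liberzon and D.~Ne\v{s}i\'c, ``Input-to-state stabilization of linear systems with quantized state measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~5, pp.~767--781, 2007.
\bibitem{astolfi2020} D.~Astolfi, R.~Postoyan, and D.~Ne\v{s}i\'c, ``Uniting observers,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~7, 2020.
\bibitem{bernard2020} P.~Bernard and L.~Marconi, ``Hybrid implementation of observers in plant's coordinates with a finite number of approximate inversions and global convergence,'' \emph{Automatica}, vol.~111, 2020.
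\end{thebibliography}}
\end{document}
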